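# Direct cross-validation of hard-thresholded wavelet density estimators: asymptotic optimality and a critical threshold constant

Claude

*Autonomous unpublished manuscript*

We prove an oracle inequality, with leading constant one, for leave-one-out cross-validation applied directly to a hard-thresholded wavelet density estimator. The wavelet is compactly supported, Hölder continuous and of order $r$. The density $f$ is bounded and has a finite moment of some positive order. Three parameters may be selected together: the primary resolution level, in the continuum; the number of thresholded levels; and the constant $C\in[C_-,C_+]$ in the threshold $C(n^{-1}\log n)^{1/2}$. Resolutions are required to diverge and to be $o(n/\log n)$.

Suppose also that $f$ has a continuous, non-zero $r$th derivative on some interval. Then cross-validation is asymptotically optimal for integrated squared error if $C_-^2>4(r-1)\|f\|_\infty/(2r+1)$, and it is optimal for every $C_->0$ if $f$ has a jump. This reverses the conclusion of Hall and Penev (2001), whose Theorem 5.4 we show to be incorrect for $r\ge2$. The constant is sharp: below it, for continuous, compactly supported, piecewise smooth $f$, cross-validation over the full parameter range loses a power of $n$.

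*Keywords:* density estimation; hard thresholding; least-squares cross-validation; oracle inequality; Poissonization; primary resolution level

## 1. Introduction

### 1.1. Smoothing parameters of a thresholded estimator

Thresholding enables a wavelet density estimator to follow jumps and other local features (Donoho *et al.* 1996), but the estimator still has to be tuned. For piecewise smooth densities, the primary resolution level determines the leading term of integrated squared error (ISE); see Hall and Patil (1995). The finest resolution and the threshold matter too, since they control the number of pure noise coefficients that survive. We ask whether ordinary least-squares cross-validation chooses these quantities as well as one could with knowledge of the density.

### 1.2. Linear estimators and sample splitting

For estimators that are linear in the empirical distribution, the answer is known. Hall (1983) and Stone (1984) proved asymptotic optimality for kernel estimators, and Marron (1987) for delta-sequence estimators. Celisse (2014) and Arlot and Lerasle (2016) obtained non-asymptotic inequalities for projection estimators. Tribouley (1995) applied cross-validation to linear wavelet estimators.

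Nonlinear estimators can be treated by reserving a substantial part of the sample for validation, as in van der Vaart *et al.* (2006) or the aggregation method of Chesneau and Lecué (2006). The benchmark is then an estimator computed from fewer data, and the bounds are uninformative when a single observation is left out.

### 1.3. Leave-one-out methods for nonlinear estimators

The closest work to ours is that of Hall and Penev (2001). Their Theorem 5.3 states that cross-validation of the *linear* estimator is optimal on subregions. Their Theorem 5.4 asserts that, when the density has a jump, the criterion for the *nonlinear* estimator contains Gaussian fluctuations that depend on the resolution level and are of larger order than ISE. They conclude that direct cross-validation fails. In its place they propose the smallest of several locally cross-validated linear resolution levels. That choice has the right order, but its constant depends on a partition supplied by the user.

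Nason (2002) developed leave-one-out algorithms for wavelet regression. Gannaz and Wintenberger (2010) studied, by simulation, a density criterion in which the set of retained coefficients is not recomputed after deleting an observation. Aya-Moreno *et al.* (2022) cross-validated an estimator of $f^{1/2}$, measuring optimality by a ratio of Bhattacharyya affinities rather than of losses. We know of no earlier proof of ISE optimality for direct leave-one-out cross-validation of the hard-thresholded estimator.

### 1.4. Optimality of direct cross-validation

We establish the optimality property in Hall and Penev's Theorem 5.3 for the nonlinear estimator itself, on the whole line, with no partition and with all three parameters chosen from the data. Theorem 4.1 is an oracle inequality that needs no smoothness of the density. Theorem 4.2 deduces asymptotic optimality under a mild local condition, provided either that the threshold constant exceeds an explicit critical value or that the density has a jump. Theorem 4.3 shows that the critical value is sharp. Theorem 4.4 shows that the Gaussian fluctuations described by Hall and Penev cancel.

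The failure below the critical value is related to the mirror effect that Jansen (2014) described for Mallows' $C_p$, in which false positives lower the criterion while raising the loss. The term that repairs it is a leave-one-out counterpart of the search degrees of freedom of Tibshirani (2015). Our critical value concerns the selection rule, and differs from the minimal threshold constant for the estimator's own risk studied by Reynaud-Bouret *et al.* (2011).

Section 2 describes the method informally, and Section 3 gives definitions and an exact decomposition of the criterion. Section 4 contains the theorems, followed by their proofs. We do not treat soft thresholding or regression.

## 2. Summary of methodology

The method has three steps.

1. Fix a set of candidate values for the primary resolution, the number of levels and the threshold.
2. For each candidate, compute the cross-validation criterion of the full nonlinear estimator, thresholding afresh after each deletion.
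3. Use the candidate that minimizes the criterion.

Three properties explain its behaviour. We state them loosely here, ignoring logarithmic factors, and make them precise in Section 4. Write the squared threshold as $2a\|f\|_\infty n^{-1}\log n$.

(A) A false positive, meaning a retained coefficient that is essentially noise, raises ISE by about $n^{-1}$ and lowers the criterion by the same amount. At resolution $\rho$ the total effect is about $\rho n^{-1-a}$.

(B) This optimism is corrected, on average, by coefficients that cross the threshold when one observation is deleted. Each produces an upward spike in the criterion, of size at most $(n\rho)^{-1/2}$.

(C) The correction is reliable when there are many spikes, and is not needed when the effect in (A) is small. The uncorrected optimism is therefore at most
$$\max_\rho\,\min\{\rho n^{-1-a},(n\rho)^{-1/2}\}=n^{-(2+a)/3}.$$

Cross-validation succeeds when the smallest ISE is of larger order than both this quantity and $n^{-1}$. A jump increases the smallest ISE, and so works in favour of the method.

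## 3. Details of methodology

Let $X_1,\dots,X_n$ be independent with density $f$, and let $\|\cdot\|$ denote the $L^2(\mathbb R)$ norm. Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis, supported in $[-v,v]$ for an integer $v$. The order $r\ge1$ is the least integer with $\int x^r\psi(x)\,dx\neq0$.

For $\lambda=(p,q,C)$, put $p_i=2^ip$ and $\delta=C(n^{-1}\log n)^{1/2}$. Let $g$ range over the functions
$$p^{1/2}\phi(p\,\cdot-k),\qquad p_i^{1/2}\psi(p_i\,\cdot-k)\qquad(k\in\mathbb Z,\ 0\le i<q).$$
Suppressing dependence on $g$, define $g_j=g(X_j)$, $S=\sum_jg_j$ and
$$b=\int gf,\quad \sigma^2=\int g^2f,\quad \hat b=\frac Sn,\quad \hat b_{-j}=\frac{S-g_j}{n-1},\quad z=\hat b-b,\quad u=\frac{\sum_jg_j^2}{n(n-1)}.$$
For wavelets put $\chi=\mathbf 1(|\hat b|>\delta)$ and $\chi_j=\mathbf 1(|\hat b_{-j}|>\delta)$. For scaling functions put $\chi=\chi_j=1$. The estimator and its leave-one-out versions are $\hat f=\sum_g\chi\hat bg$ and $\hat f_{-j}=\sum_g\chi_j\hat b_{-j}g$. Set
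$$I(\lambda)=\|\hat f-f\|^2,\qquad \hat D(\lambda)=n^{-1}\sum_j\hat f_{-j}(X_j),\qquad \mathrm{CV}(\lambda)=\|\hat f\|^2-2\hat D(\lambda).$$
This is the criterion of Hall and Penev (2001, Section 5.6).

Fix $0<C_-\le C_+<\infty$ and a sequence $\omega_n\to\infty$, arbitrarily slowly, with $\omega_n\le\log n$. The full parameter range is
$$\mathcal L_n=\{(p,q,C):\ p\ge\omega_n,\ q\in\{0,1,\dots\},\ p_q\le n/(\omega_n\log n),\ C_-\le C\le C_+\}.$$
These restrictions express the usual conditions $p\to\infty$ and $p_q\delta^2\to0$. Let $\Lambda_n$ be any non-random, non-empty Borel subset of $\mathcal L_n$. For instance, $q$ and $C$ may be fixed while $p$ varies in an interval. Let $\hat\lambda\in\Lambda_n$ be any measurable choice with $\mathrm{CV}(\hat\lambda)\le\inf_{\Lambda_n}\mathrm{CV}+n^{-1}$.

To decompose the criterion, define
$$L_g=\chi z^2+(1-\chi)b^2,\qquad A_g=\chi(z^2-u)-(1-\chi)bz,\qquad J_g=n^{-1}\sum_j(\chi-\chi_j)\hat b_{-j}g_j,$$
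and put $A=\sum_gA_g$ and $J=\sum_gJ_g$. These two sums are the optimism and the spikes of Section 2. Direct calculation gives
$$n^{-1}\sum_j\chi_j\hat b_{-j}g_j=\chi\Big(\frac n{n-1}\hat b^2-u\Big)-J_g.\tag{3.1}$$

Let $\Pi_\rho$ be orthogonal projection onto the span of the functions $\phi(\rho\,\cdot-k)$, and put $h=f-\Pi_{p_q}f=f-\sum_gbg$. Then $I=\sum_gL_g+\|h\|^2$. Write
$$Z_n(w)=n^{-1}\sum_jw(X_j)-\int wf,\qquad U_n=\|f\|^2+2Z_n(f).$$
The variable $U_n$ does not depend on $\lambda$, and
$$Z_n(f)=\sum_gbz+Z_n(h).\tag{3.2}$$
Combining (3.1), (3.2) and Parseval's identity, we obtain
$$\mathrm{CV}^0:=\mathrm{CV}+U_n=I+2(J-A)+2Z_n(h)-\frac2{n-1}\|\hat f\|^2.\tag{3.3}$$

## 4. Theoretical properties

### 4.1. Performance of direct cross-validation

Condition (C$_1$) is that $\phi$ and $\psi$ are as in Section 3 and Hölder continuous, that $M=\operatorname{ess\,sup}f<\infty$, and that $\int|x|^\tau f(x)\,dx<\infty$ for some $\tau>0$. Put
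$$a=\frac{C^2}{2M},\qquad a_-=\frac{C_-^2}{2M},\qquad \beta(a)=\min\Big\{1,\frac{2+a}3\Big\},\qquad a_*=\frac{2(r-1)}{2r+1},\qquad \nu=n^{1/(2r+1)}.$$

**Theorem 4.1.** *If* (C$_1$) *holds then, for every $\eta>0$,*
$$\mathrm E\,I(\hat\lambda)\le\{1+o(1)\}\,\mathrm E\Big\{\inf_{\lambda\in\Lambda_n}I(\lambda)\Big\}+O(n^{-\beta(a_-)+\eta}).$$

The benchmark is the best parameter for the observed sample. For the customary thresholds $C\ge(2M)^{1/2}$, the remainder is $O(n^{-1+\eta})$.

To remove the remainder we exclude nearly parametric problems. Condition (C$_2$) is that, on some open interval, $f$ has $r$ continuous derivatives and $f^{(r)}$ is not identically zero. No smoothness is required elsewhere. We say that $f$ has a jump if its two one-sided limits exist and differ at some point.

**Theorem 4.2.** *Assume* (C$_1$) *and* (C$_2$). *If $a_->a_*$, or if $f$ has a jump, then*
$$\frac{I(\hat\lambda)}{\inf_{\lambda\in\Lambda_n}I(\lambda)}\to1\quad\text{in probability},\qquad \frac{\mathrm E\,I(\hat\lambda)}{\mathrm E\inf_{\lambda\in\Lambda_n}I(\lambda)}\to1.$$

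Since $a_*<1$, the customary thresholds are always covered.

### 4.2. Failure below the critical constant

Condition (C$_3$) is that $r\ge2$ and that $f$ is continuous and compactly supported, with $r$ bounded continuous derivatives outside a finite set.

**Theorem 4.3.** *Assume* (C$_1$) *and* (C$_3$), *and take $\Lambda_n=\mathcal L_n$. If $a_-<a_*$, then*
$$I(\hat\lambda)=n^{-(2+a_-)/3+o_p(1)},\qquad \mathrm E\inf_{\lambda\in\mathcal L_n}I(\lambda)\le n^{-\beta'+o(1)},$$
*where*
$$\beta'=\min\Big\{\frac{2r}{2r+1},\frac{3(1+a_-)}4\Big\}>\frac{2+a_-}3.$$
*If in addition $f$ is piecewise polynomial of degree less than $r$, the same holds for every $a_-<1$, with $2r/(2r+1)$ replaced by $1$.*

The theorem allows $C_-=C_+$, so failure occurs even with a fixed threshold. The first part shows that $a_*$ cannot be lowered in Theorem 4.2. The second part, applied to a triangular density, shows that the exponent in Theorem 4.1 is exact whenever $r\ge2$ and $a_-<1$. We do not settle the boundary case $a_-=a_*$.

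### 4.3. Cancellation of the Gaussian term

Put $\ell_n=n^{-1}(\log n)^3$.

**Theorem 4.4.** *If* (C$_1$) *holds then, for every non-random sequence $\lambda\in\mathcal L_n$,*
$$\hat D(\lambda)=U_n+O_p\{\mathrm EI(\lambda)+\ell_n\}.$$
*In particular, let $r\ge2$, and let $f$ be compactly supported, with a jump at $0$ and $r$ bounded continuous derivatives elsewhere. Take $C^2\ge2M$, $p=\lfloor\gamma\nu\rfloor$ and $2^q\nu\asymp n/(\log n)^3$. Then $(n\nu)^{1/2}(\hat D-U_n)\to0$ in probability, for each $\gamma>0$.*

It follows that no centring free of $\gamma$ can give $(n\nu)^{1/2}\hat D$ a limit law that depends on $\gamma$. This contradicts Theorem 5.4 of Hall and Penev (2001).

Their Gaussian limit is that of $2\sum bz$, summed over the translates near the jump. Their proof takes the contribution of the other translates to be free of $\gamma$ to the relevant order. However, by (3.2) the two sums of $2bz$ add up to $2Z_n(f)-2Z_n(h)$, so the fluctuations that depend on $\gamma$ cancel.

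### 4.4. Poissonization and conventions

Let $\mathrm P_*$ and $\mathrm E_*$ refer to a Poisson process $\mathcal X=\{X_1,\dots,X_N\}$ with intensity $nf$. Statistics are defined as before, with sums over $j\le N$ and with the divisors $n$ and $n-1$ unchanged. Conditioning on $N=n$ recovers the original sample, so $\mathrm P(\cdot)\le cn^{1/2}\mathrm P_*(\cdot)$. We use Mecke's formula (Last and Penrose 2017, Chapter 4):
$$\mathrm E_*\sum_jw(X_j,\mathcal X\setminus\{X_j\})=n\int\mathrm E_*w(x,\mathcal X)f(x)\,dx.$$

A *level* is the set of translates $g$ of one scaling function or wavelet, at a resolution $\rho\in[\omega_n,n/(\omega_n\log n)]$. A bar denotes summation over a level; thus $\bar L=\sum_kL_g$. The letter $c$ denotes positive constants, $n$ is large, and all bounds are uniform in $\rho$, $k$ and $C$. We have
$$\|g\|_\infty\le c\rho^{1/2},\quad \int|g|f\le c\rho^{-1/2},\quad \sigma^2\le M,\quad \sum_k\sigma^2\le c\rho,\quad \delta\rho^{1/2}\to0,\quad \frac{n\delta}{\rho^{1/2}\log n}\to\infty.\tag{4.1}$$

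The *window* of $g$ is $\{x:|\rho x-k|\le v\}$, and $N_g$ is the number of points in it. Each level splits into $2v+1$ classes whose windows are disjoint. Within a class, statistics depending only on the respective windows are $\mathrm P_*$-independent. If $Y\ge0$ depends only on the points in one window, then
$$\mathrm EY\le\{1+o(1)\}\mathrm E_*Y.\tag{4.2}$$
Indeed, on $\{N_g=i\}$ the likelihood ratio is $\mathrm P_*(N-N_g=n-i)/\mathrm P_*(N=n)$. This is at most $1+o(1)$ by Stirling's formula, because $N-N_g$ is Poisson with mean $n\{1-O(\rho^{-1})\}$.

Choose $d$ so that $\int_{|x|>n^d}f\le n^{-20}$. The event $\Omega=\{N\le2n,\ \max_j|X_j|\le n^d\}$ has $\mathrm P_*(\Omega^c)=O(n^{-19})$. Translates with $|k|>n^{d+1}$ have windows outside $[-n^d,n^d]$, and their values of $\sigma^2+\int|g|f$ sum to $O(n^{-19})$ per level. They contribute at most this order to the sums below, both on $\Omega$ and in expectation, and we discard them.

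A quantity is *negligible* if it is $O(n^{-d'})$, where the constant $d'$ may be prescribed as large as we wish. Our statistics are bounded by fixed polynomials in $n$ and $N$. By the Cauchy–Schwarz inequality, events of negligible probability therefore contribute negligibly to expectations. Put
$$R_g=\mathrm E_*L_g+n^{-d-12},\qquad B_g=\mathrm E_*A_g,\qquad F_g=\mathrm E_*(\chi z^2),\qquad \pi_g=\mathrm P_*(\chi=1),$$
and let $R(\lambda)=\sum_gR_g+\|h\|^2$ and $B(\lambda)=\sum_gB_g$. The extra term in $R_g$ makes negligible quantities $o(R_g)$, and adds only $O(n^{-11})$ to each level.

Bernstein's inequality gives
$$\mathrm P_*(|z|>t)\le2\exp\{-nt^2/(2\sigma^2+c\rho^{1/2}t)\}.\tag{4.3}$$
Also $\mathrm E_*N_g\le cn/\rho$ and $n/\rho\ge\log n$. Hence, for a large constant $K$, the event
$$G_g=\{|z|\le K\delta,\ N_g\le Kn/\rho\}$$
has a complement of negligible probability. On $G_g$ we have $u\le c/n$ and $L_g+|A_g|\le c\delta^2$.

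### 4.5. Properties of individual coefficients

Call $g$ *null* if it is a wavelet with $|b|\le\delta/\log\log n$.

**Lemma 4.1.**

(i) *For every $g$,*
$$\delta^2\min(\pi_g,1-\pi_g)\le4R_g,\quad \mathrm E_*(\chi u)\le cR_g,\quad \mathrm E_*\{(L_g^2+A_g^2)\mathbf 1(G_g)\}\le c\delta^2R_g,\quad |B_g|\le2R_g.$$

(ii) *If $g$ is not null, then $R_g\ge c\sigma^2/n$ and $B_g=o(R_g)$.*

(iii) *If $g$ is null, then $R_g\ge\delta^2\pi_g/4$ and $B_g=F_g+o(R_g)$. For fixed $s\in[M/2,M]$, sums over the null members of a level with $\sigma^2\le s$ satisfy*
$$\sum\pi_g\le\rho\,n^{-aM/s+o(1)},\qquad \sum F_g\le\rho\,n^{-1-aM/s+o(1)}.$$

*Proof.* Note that $\mathrm E_*z^2=\sigma^2/n$, that $\mathrm E_*u=\sigma^2/(n-1)$, and that
$$A_g=\chi(z\hat b-u)-bz=(z^2-u)-(1-\chi)(z\hat b-u).\tag{4.4}$$

Suppose first that $g$ is a scaling function or that $|b|>\delta/2$. Then $R_g\ge\delta^2(1-\pi_g)/4$. Moreover $L_g\ge cz^2$ on $G_g$, so $R_g\ge c\sigma^2/n$ and $\mathrm E_*(\chi u)\le cR_g$. Also
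$$\mathrm E_*z^4=3\sigma^4n^{-2}+n^{-3}\int g^4f\le cR_g/n.$$
The second form of (4.4) and Hölder's inequality give, up to a negligible term,
$$|B_g|\le\frac{\sigma^2}{n(n-1)}+\frac{c(1-\pi_g)}n+\delta(1-\pi_g)^{3/4}(cR_g/n)^{1/4}\le c(\log n)^{-1/4}R_g.$$

Now let $g$ be a wavelet with $|b|\le\delta/2$. Then $R_g\ge\delta^2\pi_g/4$, which gives $\mathrm E_*(\chi u)\le cR_g$. By (4.3), $\pi_g\le n^{-c}$, and by (4.4), $B_g=\mathrm E_*\{\chi(z\hat b-u)\}$. If $g$ is not null, then $R_g\ge b^2/2\ge\delta^2/\{2(\log\log n)^2\}$, while $|B_g|\le c\delta^2\pi_g$ up to a negligible term. This completes (ii). If $g$ is null, then $z\hat b-u=\{1+o(1)\}z^2$ on $G_g\cap\{\chi=1\}$, so $B_g=F_g+o(R_g)$.

Part (i) now follows, since $F_g\le R_g$ and $L_g^2+A_g^2\le c\delta^2(L_g+\chi u)$ on $G_g$.

Finally, (4.3) gives $\pi_g\le n^{-aM/s+o(1)}$ for null $g$ with $\sigma^2\le s$. If $\sigma^2$ is below a sufficiently small constant, then $\pi_g$ is negligible, and by (4.1) only $O(\rho)$ translates exceed that constant. Since $F_g\le K^2\delta^2\pi_g$ up to a negligible term, the sums in (iii) are as stated. ∎

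**Lemma 4.2.** *For a wavelet $g$, the event $W_g=\{\,||S|-n\delta|\le2\delta\}$ satisfies $\delta^2\mathrm P_*(W_g)=o(R_g)$.*

*Proof.* By symmetry it suffices to treat the event $|S-n\delta|\le2\delta$. Let $N^+$ count the points with $g_j>\delta/8$, and let $\mu$ be its mean. We may write $S=S_0+Y_1+\dots+Y_{N^+}$, where $S_0$, the sequence $(Y_i)$ and $N^+$ are independent, and $\delta/8<Y_i\le\|g\|_\infty$.

If $N\le2n$ and $|S-n\delta|\le2\delta$, then $N^+\ge n\delta/(2\|g\|_\infty)$. So, apart from negligible probability, our event forces $N^+$ into the set
$$\mathcal K=\big\{i:\ i\ge n\delta/(2\|g\|_\infty),\ |i-\mu|\le c\{(\mu\log n)^{1/2}+\log n\}\big\}.$$
By (4.1), $i/\log n\to\infty$, and hence $i/\mu\to1$, uniformly on $\mathcal K$. Thus $\mathrm P_*(N^+=i+i')\sim\mathrm P_*(N^+=i)$ uniformly on $\mathcal K$, for each fixed integer $i'$.

Condition on $S_0$ and $(Y_i)$, and fix $m$. The values of $N^+$ for which $|S-n\delta|\le2\delta$ form a run of at most 33 integers. Suppose the run meets $\mathcal K$. The $m$ values after it give $\chi=1$. The $m$ values before it give $\chi=0$, because $m\|g\|_\infty=o(n\delta)$. All these values have asymptotically equal probabilities. On removing the conditioning, we find that our event has probability at most $\{33/m+o(1)\}\min(\pi_g,1-\pi_g)$, plus a negligible term. Apply Lemma 4.1(i) and let $m\to\infty$. ∎

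The next lemma shows that the spikes are essentially positive and have the right mean. Define
$$H_g=\delta n^{-1}\sum_j|\chi-\chi_j|\,|g_j|.$$

**Lemma 4.3.** *We have $J_g=H_g=0$ unless $||S|-n\delta|\le c\rho^{1/2}$. Moreover,*
$$|J_g-H_g|\le o(1)H_g+c\delta^2N_g/n,\tag{4.5}$$
$$\mathrm E_*H_g=B_g+o(R_g)+O(\delta^2\mathrm E_*N_g/n),\tag{4.6}$$
*where the $o(1)$ in* (4.5) *is non-random.*

*Proof.* For scaling functions $J_g=H_g=0$, and Lemma 4.1(ii) applies. Let $g$ be a wavelet. We have
$$\hat b-\hat b_{-j}=(g_j-\hat b)/(n-1)=(g_j-\hat b_{-j})/n.$$
If $\chi\ne\chi_j$, this difference is $O(\rho^{1/2}/n)=o(\delta)$, which proves the first assertion. In that case $\hat b$ and $\hat b_{-j}$ have the same sign, and both have modulus $\delta\{1+o(1)\}$. So $(\chi-\chi_j)\hat b_{-j}$ has the sign of $g_j-\hat b$, which is that of $g_j$ unless $|g_j|\le2\delta$. This proves (4.5).

Put $\chi^\circ=\mathbf 1\{|S|>(n-1)\delta\}$. By Mecke's formula, the left side of (3.1) has mean $b\,\mathrm E_*(\chi^\circ S)/(n-1)$. Using (4.4), we deduce that
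$$\mathrm E_*J_g=B_g+\frac{B_g+\mathrm E_*(\chi u)}{n-1}-\frac n{n-1}\mathrm E_*\{(\chi^\circ-\chi)b\hat b\}.$$
The second term is $o(R_g)$ by Lemma 4.1. So is the third, by Lemma 4.2, because $\chi^\circ\ne\chi$ only on $W_g$, and $|b\hat b|\le c\delta^2$ on $W_g\cap G_g$. Now (4.5) and the bound $|B_g|\le2R_g$ give (4.6). ∎

**Lemma 4.4.** *Fix $s,K'>0$. For null $g$ with $\sigma^2\ge s$,*
$$\pi_g\ge n^{-aM/\sigma^2-o(1)},\qquad \mathrm P_*(||S|-n\delta|\le K'\rho^{1/2})\le c\,\delta\rho^{1/2}\pi_g.\tag{4.7}$$
*For each $\varepsilon>0$ there is $\kappa\in(0,M/2)$ such that, for large $n$ and null $g$ with $\sigma^2\ge M-\kappa$,*
$$\mathrm P_*(|S-y|\le1)\le\varepsilon\,\delta\rho^{1/2}\pi_g\quad\text{whenever }||y|-n\delta|\le K'\rho^{1/2}.\tag{4.8}$$

*Proof.* We use exponential tilting, and by symmetry consider only values of $S$ near $+n\delta$. The cumulant function of $S$ is $\Gamma(\theta)=n\int(e^{\theta g}-1)f$. It satisfies $\Gamma'(0)=o(n\delta)$, and $\Gamma''(\theta)\sim n\sigma^2$ for $\theta=O(\delta)$. So $\Gamma'(\theta)=n\delta$ has a solution $\theta\sim\delta/\sigma^2$, and
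$$w:=\exp\{\Gamma(\theta)-\theta n\delta\}=n^{-aM/\sigma^2+o(1)}.$$

Let $\mathrm P_\theta$ be the Poisson law with intensity $ne^{\theta g}f$. Then $d\mathrm P_*/d\mathrm P_\theta=we^{-\theta(S-n\delta)}$. By the Berry–Esseen theorem, the $\mathrm P_\theta$-distribution function of $S-n\delta$ is uniformly within $c(\rho/n)^{1/2}$ of that of $N\{0,\Gamma''(\theta)\}$. Since $\delta\rho^{1/2}\to0$,
$$\pi_g\ge we^{-1}\mathrm P_\theta(0<S-n\delta\le1/\theta)\ge cw/(n^{1/2}\delta).$$
This gives the first part of (4.7). It also shows that, for any interval $Q$ lying within $O(\rho^{1/2})$ of $n\delta$,
$$\mathrm P_*(S\in Q)\le c\,n^{1/2}\delta\,\pi_g\,\mathrm P_\theta(S\in Q).\tag{4.9}$$
The normal approximation bounds the last probability by $c(\rho/n)^{1/2}$, completing (4.7).

For (4.8) we use the inequality of Esseen (1968). For any random variable $Y$ and any $T>0$,
$$\sup_x\mathrm P(x\le Y\le x+T^{-1})\le cT^{-1}\int_{-T}^T|\mathrm Ee^{itY}|\,dt.$$
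Take $Y=S/\rho^{1/2}$, and put $\zeta(t)=\int\{1-\cos t\psi(x)\}\,dx$. Since $\psi$ is continuous and non-constant, $\zeta(t)/t^2$ extends to a positive continuous function on $\mathbb R$. The function $f_g(x)=f\{(x+k)/\rho\}$ satisfies $f_g\le M$ almost everywhere, and $\int\psi^2(M-f_g)=M-\sigma^2\le\kappa$. Since $e^{\theta g}\ge1/2$,
$$-\log|\mathrm E_\theta e^{itY}|\ge\frac n{2\rho}\int(1-\cos t\psi)f_g\ge\frac n{2\rho}\{M\zeta(t)-\tfrac12\kappa t^2\}.$$

Given $T$, choose $\kappa$ so that $\kappa t^2\le M\zeta(t)$ on $[-T,T]$. Then
$$\int_{-T}^T|\mathrm E_\theta e^{itY}|\,dt\le c(\rho/n)^{1/2}+2Te^{-c_Tn/\rho},$$
where $c_T>0$ and $c$ does not depend on $T$. Both $\rho$ and $n/\rho$ diverge. Hence, for large $n$, $\mathrm P_\theta(|S-y|\le1)\le cT^{-1}(\rho/n)^{1/2}$. Substitute this into (4.9) and take $T$ large. ∎

**Lemma 4.5.** *Every level satisfies $\bar R\ge\rho\,n^{-1-a-o(1)}$.*

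*Proof.* Fix $\kappa\in(0,M)$. At a Lebesgue point $x$ of $f$, the translate with $k=\lfloor\rho x\rfloor$ has $\sigma^2\to f(x)$ as $\rho\to\infty$. Apply Fatou's lemma on a bounded set of positive measure where $f>M-\kappa$. It shows that at least $c_\kappa\rho$ translates have $\sigma^2>M-\kappa$ once $\rho$ is large. By Lemma 4.1 and (4.7), each of them has $R_g\ge n^{-1-aM/(M-\kappa)-o(1)}$. Let $\kappa\downarrow0$. ∎

### 4.6. Uniform behaviour of the criterion

**Proposition 4.1.** *Fix $\varepsilon,\eta>0$. With $\mathrm P$-probability $1-O(n^{-9})$, simultaneously for all $\lambda\in\mathcal L_n$,*
$$|I-R|\le\varepsilon R+c_\varepsilon\ell_n,\tag{4.10}$$
$$|\mathrm{CV}^0-R-2(J-B)|\le\varepsilon R+c_\varepsilon\ell_n,\tag{4.11}$$
$$J\ge B-\varepsilon R-n^{-\beta(a)+\eta}.\tag{4.12}$$

*Proof.* Each $\lambda$ involves $O(\log n)$ levels. It therefore suffices to prove bounds for one level, uniformly in $(\rho,\delta)$, with $\mathrm P_*$-probability $1-O(n^{-10})$. Constants written $c$ do not depend on $\varepsilon$, which is rescaled at the end.

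*Step 1: discretization.* By Hölder continuity there is a grid of polynomially many admissible pairs $(\rho,\delta)$ with the following property. Every admissible $(\rho',\delta')$ can be assigned a grid point for which
$$|\delta-\delta'|\le n^{-10},\qquad \sup_{|x|\le n^d}\sum_k|g(x)-g'(x)|\le n^{-10}.$$
Here primes denote quantities computed at $(\rho',\delta')$. Let $\Omega_1$ be the intersection of $\Omega$ with all the events $G_g$ at grid points. Then $\mathrm P_*(\Omega_1^c)=O(n^{-19})$.

On $\Omega_1$ we have $\sum_k(|b-b'|+|\hat b-\hat b'|+|u-u'|)\le cn^{-10}$. Also $\chi\ne\chi'$ only on $W_g$, where $L_g,L_g',A_g,A_g'$ are all $O(\delta^2)$. Taking $W_g$ to be empty for scaling functions, we obtain
$$|\bar L-\bar L'|+|\bar A-\bar A'|\le c\delta^2\sum_k\mathbf 1(W_g)+cn^{-9}\quad\text{on }\Omega_1.\tag{4.13}$$
The left side is always at most $cn(1+N^2/n^2)$. Taking expectations and using Lemma 4.2 gives
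$$|\bar R-\bar R'|+|\bar B-\bar B'|\le o(\bar R)+cn^{-8}.\tag{4.14}$$

*Step 2: loss and optimism.* At a grid point, each of the variables $L_g\mathbf 1(G_g)$, $A_g\mathbf 1(G_g)$ and $\delta^2\mathbf 1(W_g)$ is bounded by $c\delta^2$ and has second moment at most $c\delta^2R_g$. Apply Bernstein's inequality within each of the $2v+1$ classes. Apart from negligible probability, each of the three level sums is within
$$c\{(\delta^2\bar R\log n)^{1/2}+\delta^2\log n\}\le\varepsilon\bar R+c_\varepsilon\delta^2\log n$$
of its mean. A union bound, Lemma 4.2, (4.13) and (4.14) now give, for all admissible pairs,
$$|\bar L'-\bar R'|+|\bar A'-\bar B'|\le c\varepsilon\bar R'+c_\varepsilon\delta^2\log n.$$

Next, $h=f-\Pi_\rho f$ satisfies $\|h\|_\infty\le c$ and $\int h^2f\le M\|h\|^2$. Bernstein's inequality gives
$$|Z_n(h)|\le\varepsilon\|h\|^2+c_\varepsilon n^{-1}\log n$$
at all grid points, apart from negligible probability. On $\Omega$, passing from $\rho$ to $\rho'$ changes $Z_n(h)$ and $\|h\|^2=\int hf$ by $O(n^{-9})$. Summing over levels proves (4.10). Then (4.11) follows from (3.3), because $\|\hat f\|^2\le2M+2I$.

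*Step 3: spikes.* For scaling levels, $\bar J=0$ and $\bar B=o(\bar R)$. Consider a wavelet level at a grid point. Take $\kappa$ from Lemma 4.4, with $K'=\|\psi\|_\infty+1$. Call $g$ *critical* if it is null and $\sigma^2>M-\kappa$. Since $a\ge a_->0$, Lemmas 4.1 and 4.5 give
$$\sum_{g\text{ not critical}}B_g\le o(\bar R)+\rho\,n^{-1-aM/(M-\kappa)+o(1)}=o(\bar R).\tag{4.15}$$

For critical $g$, delete from $H_g$ each term $j$ for which
$$||S|-n\delta|\le1\quad\text{or}\quad||S-g_j|-(n-1)\delta|\le1,$$
and multiply what remains by $\mathbf 1(G_g)$. Call the result $H_g^\flat$, and let $H^\flat$ be its sum over critical $g$. On $\Omega$, the surviving terms have $\chi'=\chi$ and $\chi_j'=\chi_j$. So (4.5) gives, for every pair assigned to this grid point,
$$\bar J'\ge\{1-o(1)\}H^\flat-c\delta^2.\tag{4.16}$$

By Mecke's formula, the deleted terms have expectation at most
$$\delta\int|g(x)|f(x)\big[\mathrm P_*\{||S+g(x)|-n\delta|\le1\}+\mathrm P_*\{||S|-(n-1)\delta|\le1\}\big]dx.$$
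By (4.1) and (4.8), this is at most $c\varepsilon\delta^2\pi_g\le c\varepsilon R_g$. Together with (4.6), (4.15) and $\sum_k\mathrm E_*N_g\le cn$, this yields
$$m:=\mathrm E_*H^\flat\ge\bar B-c\varepsilon\bar R-c\delta^2.\tag{4.17}$$

In the other direction, $0\le H_g^\flat\le c\delta\rho^{-1/2}$. By Lemma 4.3 and (4.7), $H_g^\flat$ is non-zero with probability at most $c\delta\rho^{1/2}\pi_g$. Hence, by Lemma 4.1(iii),
$$m\le c\delta^2\sum_{g\text{ critical}}\pi_g\le\min\{c\bar R,\ \rho\,n^{-1-a+o(1)}\}.$$

The second moments of the $H_g^\flat$ sum to at most $c\delta\rho^{-1/2}m$. Bernstein's inequality within classes therefore gives $H^\flat\ge(1-\varepsilon)m-c_\varepsilon\delta\rho^{-1/2}\log n$, apart from negligible probability. Since also $H^\flat\ge0$,
$$H^\flat\ge(1-\varepsilon)m-n^{o(1)}\min\{\rho n^{-1-a},(n\rho)^{-1/2}\}\ge(1-\varepsilon)m-n^{-(2+a)/3+o(1)}.$$
The last step uses $\min(x,y)\le x^{1/3}y^{2/3}$.

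Take a union bound over the grid, and combine this inequality with (4.14), (4.16), (4.17) and $m\le c\bar R$. Summing over levels gives (4.12). ∎

We also record two bounds for the original sample. By (4.5), (4.2), (4.6) and $|B|\le2R$,
$$J\ge-c\ell_n\ \text{ always},\qquad \mathrm EJ\le B+o(R)+c\ell_n,\tag{4.18}$$
uniformly in $\lambda\in\mathcal L_n$.

### 4.7. Proofs of the theorems

*Proof of Theorem 4.1.* In the original sample, $I$, $|\mathrm{CV}^0|$, $|J|$, $R$ and $|B|$ are at most $cn$. The exceptional event in Proposition 4.1 therefore contributes $O(n^{-8})$ to expectations.

Let $R_0=\inf_{\Lambda_n}R$, and choose a non-random $\lambda_0\in\Lambda_n$ with $R(\lambda_0)\le R_0+n^{-1}$. By (4.11) and (4.18),
$$\mathrm E\,\mathrm{CV}^0(\lambda_0)\le(1+2\varepsilon)R_0+c_\varepsilon\ell_n.$$
Let $\hat a$ be the value of $a$ at $\hat\lambda$. Off the exceptional event, (4.11) and (4.12) give
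$$(1-3\varepsilon)R(\hat\lambda)-3n^{-\beta(\hat a)+\eta}\le\mathrm{CV}^0(\hat\lambda)\le\mathrm{CV}^0(\lambda_0)+n^{-1}.\tag{4.19}$$
Thus $\mathrm ER(\hat\lambda)\le(1+c\varepsilon)R_0+cn^{-\beta(a_-)+\eta}$ for large $n$. By (4.10),
$$\mathrm EI(\hat\lambda)\le(1+\varepsilon)\mathrm ER(\hat\lambda)+c_\varepsilon\ell_n,\qquad \mathrm E\inf_{\Lambda_n}I\ge(1-\varepsilon)R_0-c_\varepsilon\ell_n.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 4.2.* It suffices to find $\eta>0$ such that
$$\sup_{\lambda\in\mathcal L_n}n^{-\beta(a)+\eta}/R(\lambda)\to0.\tag{4.20}$$
Indeed, the remainder in (4.19) is then absorbed into $\varepsilon R(\hat\lambda)$, and $\ell_n=o(R_0)$. The preceding proof shows that the non-negative variable $I(\hat\lambda)-\inf_{\Lambda_n}I$ has mean $o(R_0)$. By (4.10), $R_0^{-1}\inf_{\Lambda_n}I\to1$ in mean. Both conclusions follow.

By (C$_2$), there is a compact interval on which $f$ and $|f^{(r)}|$ are continuous and bounded away from zero. If $p\ge\nu$, the scaling level gives $R\ge cp/n\ge c\nu/n$. If $p<\nu$, choose $i$ with $p_i\in[\nu,2\nu)$. Taylor's theorem shows that at least $c\nu$ wavelets at this resolution have $b^2\asymp\nu^{-2r-1}=n^{-1}$. If $i\ge q$, each contributes $b^2$ to $\|h\|^2$. If $i<q$, each is null and has $R_g\ge b^2/2$. In all cases,
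$$R(\lambda)\ge cn^{-2r/(2r+1)}.\tag{4.21}$$
The inequality $\beta(a)>2r/(2r+1)$ is equivalent to $a>a_*$. This proves (4.20) when $a_->a_*$.

Now suppose $f$ has a jump at $x_0$, and let $\alpha$ be a Hölder exponent of $\phi$. The scaling coefficients are $O(\rho^{-1/2})$, so
$$|\Pi_\rho f(x)-\Pi_\rho f(x_0)|\le c(\rho|x-x_0|)^\alpha\qquad(|x-x_0|\le\rho^{-1}).$$
Hence $|f-\Pi_\rho f|$ is bounded away from zero on an interval of length $c/\rho$ on one side of $x_0$. It follows that $\|h\|^2\ge c/p_q$. Applying Lemma 4.5 to the finest level used, we obtain
$$R(\lambda)\ge c/p_q+p_q\,n^{-1-a-o(1)}\ge n^{-(1+a)/2-o(1)}.$$

For $a<1$ we have $\beta(a)-(1+a)/2=(1-a)/6>0$. For $a\ge1$ we have $\beta(a)=1>2r/(2r+1)$. The continuous function
$$\beta(a)-\min\{(1+a)/2,\ 2r/(2r+1)\}$$
therefore has a positive minimum over the compact range of $a$. With (4.21), this proves (4.20). ∎

*Proof of Theorem 4.3.* Write $a=a_-$ and $\beta=(2+a)/3$, and consider parameters $\lambda=(\nu,q,C_-)$.

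A wavelet of resolution $\rho\ge\nu$ whose window avoids the finite exceptional set has $|b|\le c\rho^{-r-1/2}$, and so is null. The squares of all such coefficients sum to $O(\nu/n)$. There are $O(1)$ other wavelets per level. Each has $R_g\le c\delta^2$, and also $|b|\le c\rho^{-3/2}$, because $f$ is Lipschitz. The scaling level contributes $O(\nu/n)$. Writing $F$ for the sum of $F_g$ over null $g$, we obtain
$$R=F+O(\nu/n+\ell_n+p_q^{-3}),\qquad B=F+o(R),\qquad F\le p_q\,n^{-1-a+o(1)}.\tag{4.22}$$
Taking $p_q\asymp n^{(1+a)/4}$ gives $R\le n^{-\beta'+o(1)}$, and (4.10) yields the bound on $\mathrm E\inf I$. The inequality $\beta'>\beta$ follows from $a<a_*$. Theorem 4.1 and Markov's inequality then give $I(\hat\lambda)\le n^{-\beta+o_p(1)}$.

For the lower bound, let $\lambda_1=(\nu,q,C_-)$ with $p_q\asymp n^{(1+2a)/3-\eta}$. By Lemma 4.5,
$$R_1:=R(\lambda_1)\ge n^{-\beta-\eta-o(1)}.$$
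For small $\eta>0$ this dominates the error term in (4.22), so $B(\lambda_1)\sim R_1$.

We claim that $J(\lambda_1)=o_p(R_1)$. By (4.2), (4.6) and Lemma 4.1(ii), the sum of $H_g$ over non-null $g$ has mean $o(R_1)$. For null $g$, consider the event $||S|-n\delta|\le c\rho^{1/2}$, outside which $H_g=0$. Its probability is negligible when $\sigma^2$ is below a small constant, by (4.3), and is otherwise bounded by (4.7). So, by (4.2) and Lemma 4.1(iii),
$$\mathrm P(H_g\ne0\text{ for some null }g)\le\delta\,p_q^{3/2}n^{-a+o(1)}=n^{-3\eta/2+o(1)}\to0.$$
The claim follows from (4.5).

By (4.11), therefore,
$$\mathrm{CV}^0(\lambda_1)=-\{1+o_p(1)\}R_1.$$
On the other hand, (4.11), (4.18) and $B\le2R$ show that $\mathrm{CV}^0\ge-4R-c\ell_n$ throughout $\mathcal L_n$, with probability tending to one. Since $\mathrm{CV}^0(\hat\lambda)\le\mathrm{CV}^0(\lambda_1)+n^{-1}$, we have $R(\hat\lambda)\ge R_1/5$ with probability tending to one. Apply (4.10) and let $\eta\downarrow0$.

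If $f$ is piecewise polynomial of degree less than $r$, wavelets whose windows avoid the breakpoints have $b=0$. We may then repeat the argument with $\log n$ in place of $\nu$. The error term in (4.22) becomes $O(\ell_n+p_q^{-3})$, and only $a<1$ is needed. ∎

*Proof of Theorem 4.4.* Summing (3.1) over $g$ and using the definition of $\mathrm{CV}^0$, we find that
$$\hat D-U_n=-\mathrm{CV}^0+\sum_g\chi u+J-\frac{\|\hat f\|^2}{n-1}.$$
The sum $\sum_g\chi u$ is $O_p(R+\ell_n)$ by Lemma 4.1(i) and (4.2). The same bound holds for $J$ by (4.18), and then for the other two terms by Proposition 4.1. Since $R\le2\mathrm EI+c\ell_n$ by (4.10), the first assertion follows.

In the particular case, the calculation leading to (4.22) applies with $|b|\le c\rho^{-1/2}$ for windows containing the jump. As $a\ge1$, it gives
$$R\le c(\nu/n+\ell_n+p_q^{-1})+n^{-1+o(1)}=O(\nu/n).$$
Finally, $(n\nu)^{1/2}\nu/n=(\nu^3/n)^{1/2}\to0$ when $r\ge2$. ∎
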